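# The Memory Cost of High-Accuracy Inter-Step Parallel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-step parallel solvers compute many steps of a sequential optimizer at once. Their aim is a speedup that grows linearly with the number of machines while the memory on each machine stays flat. We study this aim in the gradient-oracle model, for convex $L$-smooth losses and step size $1/L$. (i) It is unattainable in the worst case, even for gradient descent on a single function. Fix $a\in(0,1/2]$, let $T$ be large, and take the dimension and inverse accuracy polynomial in $T$. Any randomized solver that reproduces $T$ steps with speedup $s\ge T^a$ needs at least $s\,T^{a^3/150}$ model-sized vectors, counting its stored state and the query points of one round. (ii) Memory is the obstacle: with enough of it, the same instances admit linear speedup. (iii) For every sequence of convex quadratic losses, the aim is attainable up to logarithmic factors. A randomized pipeline of $p\le\sqrt T$ machines, each storing $O(\log^2T)$ vectors, reproduces SGD in $\widetilde O(T/p)$ rounds with high probability.

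## 1 Introduction

Once the mini-batches are fixed, a run of SGD is the recursion

$$w_{t+1}=w_t-\nabla f_t(w_t),\qquad 0\le t<T,\tag{1}$$

where $f_t$ is the $t$-th mini-batch loss multiplied by its learning rate. Running (1) takes $T$ rounds and a constant number of model copies. Inter-step parallel methods treat (1) as one system of equations and work on many steps in each round [1–4].

**Why memory is the question.** EIPO [1] identifies memory as the main obstacle to better trajectory solvers. It reports speedups at essentially unchanged memory per GPU. Its Table 7 proposes a scaling law: speedup of order $p$ on $p$ machines, with total space of order $pd$ in dimension $d$. Its contraction analysis, however, needs learning rates that shrink as the window grows. This leaves a basic question. At the ordinary step size $1/L$, can *any* solver obey this law?

**Why the answer depends on nonlinearity.** A quadratic loss shows the same curvature at every point, so a solver can probe any step from anywhere. A general convex loss can hide its curvature except near the true iterate. To probe such a step, the solver must have stored that iterate or must recompute it. We construct functions on which every fast solver has to return to the same steps many times.

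The contributions are as follows.

1. **A time–space lower bound** (Theorem 4.1). For worst-case smooth convex functions, in polynomial dimension and at inverse-polynomial accuracy, every polynomial speedup raises the product of rounds and space by a polynomial factor. This covers all gradient-based solvers, including Picard, Anderson and multigrid schemes. To our knowledge it is the first superlinear memory lower bound for inter-step parallelism.
2. **A flat-memory solver for convex quadratics** (Theorem 4.4). It has near-linear speedup on up to $\sqrt T$ machines. It needs no commutativity, strong convexity or statistical assumption.

## 2 Related Work

**Inter-Step Parallelism.** PASO [2] and EIPO [1] use fixed-point and Anderson iterations on a sliding window. OptEx [3] predicts future gradients with kernels, and Araújo, Krzysik and De Sterck [4] apply multigrid across iterations. Gonzalez et al. [5] and Lu et al. [6] relate parallel evaluation to the stability of the dynamics. The steps of our hard instances are all nonexpansive, so our obstruction does not come from instability. Jambulapati, Sidford and Tian [7] parallelize stochastic iterations on quadratics with explicit rank-one updates. Their work bound is nearly linear if the matrix multiplication exponent is 2.

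**Time-Parallel Numerical Integration.** Our solver descends from parareal [8] and its pipelined multilevel variants [9]. Its telescoping sum is that of multilevel Monte Carlo [10]. Randomized coarse propagators also appear in [11], and exponentially weighted norms are classical in waveform relaxation [12]. The new ingredient is a relation between sample size and delay that makes each stage nonexpansive in mean square.

**Memory and Depth Lower Bounds.** We use the memory model of [13, 14]. Known memory–query tradeoffs [14, 15] concern nonsmooth minimization, with gradient descent as the low-memory baseline. Here the task is gradient descent itself. Our proof borrows chains of hidden directions from Nemirovski [16], the division of time into short periods from Borodin and Cook [17], and encoding arguments from [18]. The conclusion resembles memory-hardness in cryptography [19]. Turning a vector by many small projections is the familiar Zeno effect. The new parts are a convex lock and an entropy inequality for schedules.

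## 3 Preliminary

**Trajectories.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and 1-smooth, meaning that its gradient is 1-Lipschitz. This describes convex $L$-smooth losses with learning rates at most $1/L$. The point $w_0$ is given. Put $\varrho=\max_{t\le T}\|w_t-w_0\|$. An estimate of $w_t$ is *$\varepsilon$-accurate* if its Euclidean error is at most $\varepsilon\varrho$.

**Solvers.** A *$(K,p,M)$-solver* runs for $K$ rounds and keeps $Md\log_2T$ bits between rounds. In each round it chooses up to $p$ pairs $(t,w)$, receives the exact gradients $\nabla f_t(w)$, and updates its state. Queries and the final output are arbitrary measurable functions of the state, the round number and a random seed. The update may also use the answers. Computation, communication and the seed are free.

The *speedup* is $T/K$. The *footprint* $p+M$ counts the model-sized vectors in use during a round.

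## 4 Main Results

### 4.1 Convex Losses Need a Superlinear Footprint

**Theorem 4.1** (Time–space tradeoff; proof in App. A). *Fix $a\in(0,1/2]$ and let $T$ be sufficiently large. There are a dimension $d\le T^{12}$, a point $w_0$, and a distribution over convex 1-smooth functions $F:\mathbb R^d\to\mathbb R$ such that the following hold for $f_0=\dots=f_{T-1}=F$.*

*(i) Every $(K,p,M)$-solver with $K\le T^{1-a}$ that returns a $T^{-30}$-accurate estimate of $w_T$ with probability at least $1/2$ satisfies*

$$K\,(p+M)\ \ge\ T^{\,1+a^3/150}.$$

*(ii) For every $p\le\sqrt T$, a deterministic $(O(T/p),p,O(T))$-solver returns $w_T$ exactly.*

**Corollary 4.2** (No linear speedup at flat memory). *Fix $a\in(0,1/2]$. At the accuracy and success probability above, $p=T^a$ machines with $T^{o(1)}$ model copies each have worst-case speedup at most $p^{1-a^2/200}$ for large $T$.*

This follows by applying Theorem 4.1 with $a(1-a^2/200)$ in place of $a$.

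**Remark 4.3.** The hard function carries many independent signals, each passing through a chain of gates. A gate answers only to a query that contains the current value of a long random prefix sum. The signals meet their gates in irregular bursts. A solver that waits for every signal at every place is slow. A solver that does not wait must revisit places many times, and each visit needs the prefix sum again.

### 4.2 A Flat-Memory Pipeline for Quadratic Losses

Let $\nabla f_t(w)=A_tw-b_t$ with $0\preceq A_t\preceq I$. Two queries give a product $A_tx$. Translate so that $w_0=0$. After padding with zero losses, split the steps into $p$ consecutive *cells* of length $\ell=\lceil T/p\rceil$, one per machine.

Each machine receives a stream of estimates of the iterate at the start of its cell. It emits a stream of estimates of the iterate at the end. It responds to a change quickly with a sparse sample of its steps, and later corrects the response with denser samples.

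**Notation.** Streams are functions of a clock $\tau\in\mathbb R$, whose unit intervals are *ticks*. The operator $\Pi$ averages a stream over each tick. For a large absolute constant $C_1$, set

$$\delta=\frac1{\log_2T},\quad\gamma=1-\delta,\quad R=64\ell,\quad R_1=\frac{C_1R}{\delta},\quad\lambda(r)=1+(R/r)^\gamma .$$

**The cell operator.** Draw $\theta$ uniformly from $[0,1)$ and let $r_k=R_12^{-k-\theta}$. Put $\lambda_0=1$ and $\lambda_k=\lambda(r_k)$ for $k\ge1$. Given $\theta$, make the following independent choices for each $k\ge0$.

- Form $S_k$ by keeping each step of the cell independently with probability $2/(1+\lambda_k)$. Let $\Phi_k$ be the time-ordered product of $I-A_t$ over $t\in S_k$.
- Cut the clock into blocks of length $r_k$ with a uniformly random offset. Let $(H_kx)(\tau)$ be the average of $x$ over the last block that ended by time $\tau-r_k$.

Define

$$\mathcal Wx=x+\sum_{k\ge0}(\Phi_k-\Phi_{k+1})H_kx.\tag{2}$$

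Almost surely $S_k$ is empty for large $k$, so the sum is finite. On a constant stream, (2) telescopes to $\Phi_0$, the exact linear map of the cell.

**Algorithm 1** Multilevel delayed pipeline

1. Machine $j$ runs its cell from $0$ and stores the result $\beta_j$.
2. It lets $\overline{\mathcal W}_j$ be the average of $m=\Theta(\log T)$ independent copies of (2).
3. With $x_0=0$ and an integer delay $D=\Theta(\log T)$, the machines compute, tick by tick,
$$x_j(\tau)=(\Pi\overline{\mathcal W}_jx_{j-1})(\tau-D)+\beta_j\mathbf 1_{\tau\ge0}.$$
4. After $\Theta(\ell\log^3T\log(T/\varepsilon))$ ticks, machine $j$ runs its cell from its current input and emits the iterates.

### 4.3 Convergence Analysis

**Theorem 4.4** (Near-linear speedup at flat memory; proof in App. B). *Let $f_0,\dots,f_{T-1}$ be any convex 1-smooth quadratics, $p\le\sqrt T$, and $\varepsilon\in(0,1)$. With probability at least $1-1/T$, Algorithm 1 emits $\varepsilon$-accurate estimates of all iterates within*

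$$O\!\left(\frac Tp\,\log^5T\,\log\frac T\varepsilon\right)$$

*rounds. Each machine makes at most one query per round, stores $O(\log^2T)$ vectors besides its random seed, and sends vectors only to its successor.*

**Remark 4.5.** If $\varrho$ is known up to a constant factor, $O(\log(dT/\varepsilon))$ bits per coordinate suffice (App. B.4). The two theorems therefore separate quadratic from general convex losses within the same model.

## 5 Limitations and Discussion

The exponent $a^3/150$ is small, and we do not claim it is sharp. It rules out a scaling law but predicts little at present hardware sizes. Theorem 4.1 concerns worst-case functions, high dimension, high accuracy and step size $1/L$. It does not conflict with the small-step theorem or the experiments of [1].

The logarithmic factors in Theorem 4.4 are large, and we report no experiments. Storing the sets $S_k$ explicitly takes $\widetilde O(T/p)$ integers per machine, independently of $d$. We do not treat momentum or Adam.

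## 6 Conclusion

At step size $1/L$ and high accuracy, near-linear inter-step speedup with polylogarithmically many model copies per machine is possible for all convex quadratic losses. It is impossible for general smooth convex losses in high dimension. The exact exponent for the general class remains open.

## A Proof of the Tradeoff in Theorem 4.1

### A.1 Notation and Parameters

The notation of this appendix is independent of Section 4.2. Throughout, $T$ is large in terms of $a$. Put

$$\kappa=a/6,\qquad b=\tfrac{2a}3(1+\tfrac a2).$$

Let $n$ be the largest integer with $2^{n+1}k^3\le T$, where $k=\lceil n2^{\kappa n}\rceil$, and let $N=2^n$. Then $Nk^3=\Theta(T)$ and $\log_2T=(1+a/2)n+O(\log n)$.

Cut the first $2Nk^3$ steps into $N$ *slots*. Each slot consists of $k^2$ *segments* of $k$ steps, followed by $k$ *long intervals* of $k^2$ steps.

Cut the solver's rounds into *periods* of $k$ rounds. There are at most $K'=\lceil T^{1-a}/k\rceil$ periods. Since $(1-a)(1+a/2)-\kappa=1-b-a^2/6$,

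$$K'+1\le2^{(1-b)n}.\tag{3}$$

An *itinerary* is an increasing sequence of segments in distinct slots, called its *stops*. A *schedule* assigns a set $C(x)\subseteq\{1,\dots,K'\}$ to every segment $x$. Its *load* $\bar c$ is the average of $|C(x)|$. It *serves* an itinerary if one can choose an element of $C(x)$ for each stop $x$ so that the choices strictly increase.

### A.2 Phase 1: Short Schedules Have Large Load

View the slots as the leaves of a binary tree of depth $n$, and let $q=2\kappa\ln2$. Define a random itinerary for each node recursively.

- At a leaf, take one uniformly random segment of that slot.
- At an internal node, toss a fair bit. On 0, take an itinerary of the left child. On 1, take an itinerary of the right child, and with probability $q$ precede it by an independent itinerary of the left child.

The root's itinerary has $(1+q/2)^n\le2^{\kappa n}$ stops in expectation.

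**Lemma A.1.** *If a schedule serves the root's itinerary with probability at least $1-b^2/100$, then $\log_2(\bar c+1)\ge\kappa b^2n/10$.*

*Proof.* Start a clock at 0. At each stop $x$, move it to the smallest strictly larger element of $C(x)$, or to $\infty$ if there is none. Its final value $\tau$ is finite exactly when the itinerary is served.

Let $x$ be the last stop. It is a uniform segment, and its slot has address bits $x_1,\dots,x_n$. Let $Z_i$ be the possibly empty left itinerary inserted at depth $i$ on the path to $x$. The whole itinerary is $Z_1\cdots Z_nx$. Write $\mathcal F_i=(x_{<i},Z_{<i})$. Entropies are in nats.

**Step 1: Two information budgets.** Given $\mathcal F_i$, the bit $x_i$ is fair. The chain rule gives $\sum_iI(\tau;x_i\mid\mathcal F_i)\le\ln(K'+1)$. By (3),

$$\frac1n\sum_iH(x_i\mid\tau,\mathcal F_i)\ge b\ln2.\tag{4}$$

Next, $\tau\in C(x)\cup\{\infty\}$, and $Z_i$ is independent of $x$ given $(\mathcal F_i,x_i)$. Therefore

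$$\ln(\bar c+1)\ge H(\tau\mid x)\ge\sum_iI(\tau;Z_i\mid x,Z_{<i})\ge\sum_iI(\tau;Z_i\mid\mathcal F_i,x_i).\tag{5}$$

In Steps 2 and 3, fix $i$ and a value of $\mathcal F_i$. Let $\mu_0,\mu_1$ be the laws of $\tau$ given $x_i=0,1$. For independent $\tau_0\sim\mu_0$ and $\tau_1\sim\mu_1$, put $\pi=\Pr[\tau_1\le\tau_0]$.

**Step 2: An uncertain bit forces inversions.** For $m>0$, let $A(y)=\Pr[\tau_1\le y]/m$ and $B(y)=\Pr[\tau_0\ge y]/m$. Predict $x_i=1$ with odds $e^{A(\tau)-B(\tau)}$. Entropy is at most cross-entropy, and $\ln(1+e^{A-B})\le A+e^{-B}$ for $A\ge0$. Hence

$$H(x_i\mid\tau)\le\tfrac12\mathbb E[A(\tau_0)+e^{-B(\tau_0)}]+\tfrac12\mathbb E[B(\tau_1)+e^{-A(\tau_1)}].$$

Here $\mathbb EA(\tau_0)=\mathbb EB(\tau_1)=\pi/m$. Both $mB(\tau_0)$ and $mA(\tau_1)$ stochastically dominate a uniform variable on $[0,1]$, so each exponential has mean at most $m$. Optimizing over $m$ gives

$$H(x_i\mid\tau)\le2\sqrt\pi.\tag{6}$$

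**Step 3: Inversions force load.** Given $x_i=1$, the itinerary $Z_i$ is nonempty with probability $q$. In that case the clock value $Y$ after $Z_i$ has law $\mu_0$. Indeed, $Z_i$ is then distributed as the rest of the itinerary would be if $x_i=0$.

Given such a $Z_i$, the variable $\tau$ lies in $E=\{y>Y\}\cup\{\infty\}$. Its relative entropy from $\mu_1$ is therefore at least $-\ln\mu_1(E)\ge1-\mu_1(E)$. Averaging,

$$I(\tau;Z_i\mid x_i)\ge\frac q2\big(\pi-\mu_1(\{\infty\})\big).\tag{7}$$

**Step 4: Summation.** Average over $i$ and $\mathcal F_i$. By (4), (6) and Jensen's inequality, $\pi$ has mean at least $(b\ln2)^2/4\ge0.12b^2$. The mean of $\mu_1(\{\infty\})$ is at most $2\Pr[\tau=\infty]\le0.02b^2$. Now (5) and (7) give $\ln(\bar c+1)\ge qnb^2/20$. ∎

**Corollary A.2.** *There is a list $\mathcal X$ of $P=T^3$ nonempty itineraries, each with at most $k$ stops, such that every schedule serving all of them has $\bar c+1\ge T^{a^3/135}$.*

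*Proof.* We have $\kappa b^2n/10=(a^3/135)(1+a/2)^2n\ge(a^3/135)\log_2T$. The random itinerary has more than $k$ stops with probability at most $1/n$. Conditioned on having at most $k$ stops, it thus defeats any given schedule of smaller load with probability at least $b^2/200$.

Draw $P$ such itineraries independently. There are at most $2^{T^2}$ schedules, and $2^{T^2}(1-b^2/200)^P<1$. ∎

Fix this list. The solver may know it.

### A.3 Phase 2: The Hard Function

**A smooth maximum.** Let $\operatorname{smax}(y)=\max_\omega\{\langle\omega,y\rangle-\|\omega\|^2/2\}$, where $\omega$ ranges over the probability simplex. This function is convex and nondecreasing. Its gradient is the projection of $y$ onto the simplex. Two properties follow.

- **(S1)** Entries at least 1 below the largest entry get zero weight. Deleting them changes neither the value nor the other weights.
- **(S2)** Suppose the entries $y_i(w)$ are convex and $L$-smooth, and the vector map $y$ is $B$-Lipschitz. Then $W\operatorname{smax}(y(w)/W)$ is convex and $(L+B^2/W)$-smooth for every $W>0$.

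For (S2), the gradient is $\sum_i\omega_i\nabla y_i$, and $\omega$ is $(B/W)$-Lipschitz in $w$.

**Gates.** Each stop of $X\in\mathcal X$ contributes $k+1$ *gates*: its segment, followed by the $k$ long intervals of its slot. Number the gates of $X$ in order as $1,\dots,J_X$. Their reciprocal lengths sum to at most 2.

The variable $v\in\mathbb R^D$ has a separate block of $T^7$ coordinates for each pair $(X,j)$ with $0\le j\le J_X$. Thus $T^{10}\le D\le T^{11}$. Let $e_{X,j}$ be a normalized sign vector in that block. It is fixed for $j=0$, and independent and uniform for $j\ge1$.

Define a path $v_t=\sum_Xv_{X,t}$, starting from $v_{X,0}=P^{-1/2}e_{X,0}$. Outside the gates of $X$, the component $v_{X,t}$ stays constant. Within gate $j$, of length $\ell$, identify $e_{X,j-1}$ and $e_{X,j}$ with $1$ and $\mathrm i$ in $\mathbb C$. At each step multiply $v_{X,t}$ by

$$(1-100\theta^2)e^{\mathrm i\theta},\qquad\theta=\frac{\pi}{2\ell}.$$

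The gate turns the component from $e_{X,j-1}$ to $e_{X,j}$ and shrinks it by a factor $e^{-O(1/\ell)}$. So, for an absolute constant $c_0>0$,

$$c_0P^{-1/2}\le\|v_{X,t}\|\le P^{-1/2}.$$

For $t$ in a gate of $X$, put $\Delta_{X,t}=v_{X,t}-v_{X,t+1}$ and

$$\nu_{X,t}=\Delta_{X,t}/\|\Delta_{X,t}\|,\qquad\beta_{X,t}=\langle\nu_{X,t},v_{X,t}\rangle-20\|\Delta_{X,t}\|.$$

We have $\langle\Delta_{X,t},v_{X,t}\rangle\ge100\theta^2\|v_{X,t}\|^2$ and $\|\Delta_{X,t}\|\le2\theta\|v_{X,t}\|$. Consequently

$$\beta_{X,t}\ge10\theta\|v_{X,t}\|\ge T^{-3}.\tag{8}$$

Let $\psi(0)=0$ and $\psi'(y)=\min\{\max\{y,0\},P^{-1/2}\}$. Define

$$\phi_t(v)=\sum_{X:\ t\text{ is in a gate of }X}\psi(\langle\nu_{X,t},v\rangle-\beta_{X,t}).$$

The vectors $\nu_{X,t}$ in this sum are orthonormal. Hence $\phi_t$ is convex, 1-smooth and 1-Lipschitz, and $0\le\phi_t(v)\le\|v\|$. Since $20\|\Delta_{X,t}\|\le P^{-1/2}$, we also have $\nabla\phi_t(v_t)=20(v_t-v_{t+1})$.

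**Locks.** Let $\xi_0,\dots,\xi_{T-1}$ be independent and uniform on $\{1,\dots,T^4\}^D$. Put $u_t=\sum_{t'<t}\xi_{t'}$. For $y=(u,v)\in\mathbb R^{2D}$, define

$$g_t(y)=-\langle\xi_t,u\rangle+\frac1{20}\operatorname{smax}\Big(\phi_t(v)+1,\ \ 2\sqrt{1+\|v\|^2}-3,\ \ \big(\pm(u-u_t)_i\big)_{i\le D}\Big).$$

By (S2) with $L=2$ and $B^2\le7$, this function is convex and $\frac12$-smooth. When $u=u_t$ and $\|v\|\le1$, the first entry exceeds all others by at least 1. There

$$\nabla g_t=(-\xi_t,\ \nabla\phi_t(v)/20).\tag{9}$$

So $y_t=(u_t,v_t)$ satisfies $y_{t+1}=y_t-\nabla g_t(y_t)$.

Call a query $(t,u,v)$ *unlocked* if $\|v\|\le5$ and $\|u-u_t\|_\infty\le7$. For any other query, some entry is at least $\|v\|+2$. By (S1), the answer then does not involve $\phi_t$.

**Lemma A.3** (One function suffices). *There is a convex 1-smooth function $F(z,y)$ on $\mathbb R^{1+2D}$ with the following properties.*

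*(a) Gradient descent from $(0,y_0)$ has iterates $(z_t,y_t)$, where the $z_t$ are deterministic, and $\varrho\le T^{25}$.*

*(b) For $\|y\|\le T^{11}$, $\nabla_yF(z_t,y)=\nabla g_t(y)$.*

*(c) Any $\nabla F(z,y)$ can be computed from the values and gradients at $y$ of two of the $g_t$, whose indices depend only on $z$.*

*Proof.* The number $H=T^{11}$ bounds $\|y_t\|$, $|g_t(0)|$ and the Lipschitz constant of $g_t$. Put $W=4T(H^2+T^2)$, $V=100W$, and

$$\Gamma(y)=H\sqrt{4H^2+\|y\|^2}-5H^2-W,\qquad L_t(z)=tz-\tfrac12Vt^2.$$

The function $\Gamma$ is convex, $H$-Lipschitz and $\frac12$-smooth. We have $g_t\le\Gamma+3W$ everywhere. On the ball $\|y\|\le H$, we have $|g_t|\le2H^2$ and $\Gamma\le g_t-W$. Define

$$F(z,y)=-Vz+W\operatorname{smax}\Big(\Big(\frac{g_t(y)+L_t(z)}W,\ \frac{\Gamma(y)+L_t(z)}W\Big)_{0\le t<T}\Big).$$

By (S2), $F$ is convex and 1-smooth.

Note that $L_t(z)=z^2/(2V)-\frac V2(t-z/V)^2$. Except for the two indices nearest to $z/V$, every $L_t(z)$ is at least $V/2$ below the largest. By (S1) and $g_t\le\Gamma+3W$, the corresponding $g_t$ entries can be deleted. This proves (c).

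At $z_t=Vt-t(t-1)/2$, the line $L_t$ exceeds all others by at least $V/4$. For $\|y\|\le H$, only the entry containing $g_t$ survives, so $\nabla F(z_t,y)=(t-V,\nabla g_t(y))$. This gives (b) and the iterates in (a). Finally, $\varrho\le VT+2H\le T^{25}$. ∎

This $F$ is the hard function, and $d=2D+1$. By (c), we may view a solver as making $2p$ value-and-gradient queries to the $g_t$ per round. In proving (i) we may assume $K(p+M)\le T^{1.01}$, so there are at most $T^2$ such queries in total.

The *solver's schedule* assigns to a segment the periods in which some step of that segment receives an unlocked query.

### A.4 Phase 3: Gates Must Be Opened in Order

**Lemma A.4.** *With probability $1-o(1)$, either the output has error at least $T^{-2}$, or the solver's schedule serves every $X\in\mathcal X$ and $K>k$.*

*Proof.* Fix $\xi$ and the seed. Declare $e_{X,0}$ *released* in round 0. Release $e_{X,j}$ in the first round that is later than the release of $e_{X,j-1}$ and contains an unlocked query in gate $j$ of $X$.

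Consider a modified oracle. In each round it drops from $\phi_t$ the term of every gate $(X,j)$ for which $e_{X,j-1}$ was not released in an earlier round. Its answers involve only released directions. So, given the history, the unreleased directions remain independent and uniform.

For a fixed $v$ with $\|v\|\le5$, Hoeffding's inequality gives

$$\Pr\big[|\langle e_{X,j},v\rangle|>T^{-3}/2\big]\le2e^{-T/200}.$$

Take a union bound. With probability $1-o(1)$, every unlocked query has inner product at most $T^{-3}/2$ in absolute value with every direction not released before its round. The same holds for the output $\hat v$ if $\|\hat v\|\le5$.

Both directions of a dropped gate are unreleased. By (8), on this event every dropped term vanishes, together with its gradient, at every unlocked query. Other queries do not involve $\phi_t$. The modified and true runs therefore coincide.

If some $e_{X,J_X}$ is never released, then either $\|\hat v\|>5$ or the error is at least $c_0T^{-3/2}-T^{-3}$. In both cases it exceeds $T^{-2}$.

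Otherwise the gates of each $X$ receive unlocked queries in strictly increasing rounds, so $K>k$. There are $k$ long gates between consecutive stops. Consecutive stops are thus opened in strictly increasing periods. ∎

### A.5 Phase 4: Few Segments Can Be Opened in a Period

**Lemma A.5.** *In a given period, with probability at least $1-T^{-D}$, at most $12(p+M)$ segments receive an unlocked query.*

*Proof.* Fix the seed and the directions, and let $m=\lceil3M\rceil+2$. Since $2(2p+m+1)\le12(p+M)$, it suffices to bound the probability that at least $2(2p+m+1)$ segments are opened. We show that in this event $\xi$ has a short description.

**Step 1: Finding unqueried increments.** Choose an unlocked step in every second opened segment. This gives $t_0<\dots<t_{2p+m}$ with consecutive differences at least $k$. The period has at most $2pk$ queries, so at most $2p$ of the intervals $[t_{i-1},t_i)$ have all their steps queried.

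Hence there are steps $s_1<\dots<s_m$, not queried in this period, such that each *region* $(s_j,s_{j+1}]$ contains an unlocked step. Here $s_{m+1}=T$. Put $o_j=\xi_{s_1}+\dots+\xi_{s_j}$. For $t$ in region $j$, the vector $u_t-o_j$ is determined by the other increments. For $t\le s_1$, so is $u_t$.

Call coordinate $i$ *critical* for a query $(t,u,v)$ if

$$|(u-u_t)_i|\ge\|u-u_t\|_\infty-7.$$

By (S1), noncritical coordinates can be omitted from the smooth maximum. In an unlocked query, every coordinate is critical.

**Step 2: The description.** Order the queries of the period, respecting rounds, and record:

1. the solver's state at the start of the period;
2. the steps $s_1,\dots,s_m$ and all increments other than $\xi_{s_1},\dots,\xi_{s_m}$;
3. for each query, a coordinate $i$ attaining $\|u-u_t\|_\infty$, and the integer $(u_t)_i$;
4. for each region $j$ and coordinate $i$, the first query in that region for which $i$ is critical, and four further bits.

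The four bits identify $(u_t)_i$. Indeed, given $u$ and $\|u-u_t\|_\infty$, a critical coordinate has at most 16 possible integer values.

**Step 3: Decoding.** Replay the period from the recorded state. At each query, item 3 gives $\|u-u_t\|_\infty$. Item 4 then gives $(o_j)_i$ for each coordinate that is critical in this region for the first time. All critical coordinates of $u_t$ are now known. The increment $\xi_t$ is known from item 2, so the exact answer can be computed and the replay continues.

Every region contains an unlocked query. At the end all $o_j$ are known, and hence all of $\xi$.

**Step 4: Counting.** There are $T^{4DT}$ equally likely values of $\xi$. Since $d\le3D$, the number of descriptions is at most

$$T^{3MD}\cdot T^m\,T^{4D(T-m)}\cdot T^{O(T^2)}\cdot(16T^2)^{mD}.$$

Using $m\le T$ and $D\ge T^{10}$, the ratio is at most $T^{(3M+1-m)D}\le T^{-D}$. ∎

### A.6 Completing the Proof

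**Part (i).** A $T^{-30}$-accurate output has error at most $T^{-5}$. So there is a successful run in which the conclusion of Lemma A.4 holds and that of Lemma A.5 holds in every period. In this run the schedule serves $\mathcal X$, and its load is

$$\bar c\le\frac{12(p+M)\lceil K/k\rceil}{Nk^2}=O\!\left(\frac{K(p+M)}T\right).$$

Corollary A.2 gives $K(p+M)\ge T^{1+a^3/150}$ for large $T$.

**Part (ii).** Use Lemma A.3(b) to query the $g_t$. The $u$-part of $\nabla g_t(0)$ is within $1/20$ of $-\xi_t$ in each coordinate. Thus $\lceil T/p\rceil$ rounds reveal all $\xi_t$, which we store.

Suppose $e_{X,j-1}$ is known and $t$ is the first step of gate $j$. Query $g_t$ with $u=u_t$ and $X$-component $v_{X,t}$. By (9), the answer gives $\Delta_{X,t}$ and hence $e_{X,j}$. One query does this for all such $X$ at once, with the other components set to zero.

One sweep over the $Nk^2$ segments, followed by $k$ sweeps over the $Nk$ long intervals, therefore advances every unfinished itinerary by a stop. Repeating this $k$ times takes at most $2Nk^3/p+k+k^2=O(T/p)$ rounds, because $k^2\le\sqrt T\le T/p$. The stored increments and directions occupy $O(Td\log T)$ bits and determine $w_T$. ∎

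## B Proof of Convergence in Theorem 4.4

### B.1 Notation and Analytic Facts

We use the notation of Section 4.2 and may assume $T$ is large. Constants hidden in $\lesssim$ are absolute and do not depend on $C_1$. Put

$$\nu=\frac{\delta^2}{C_1R_1},\qquad\|x\|_\nu^2=\int_{\mathbb R}e^{2\nu\tau}\|x(\tau)\|^2d\tau.$$

For one cell, let $G(\lambda)$ be the time-ordered product of the matrices $I-\frac2{1+\lambda}A_t$. Each factor is normal, with eigenvalues $(1-x)+x\frac{\lambda-1}{\lambda+1}$ for some $x\in[0,1]$. So $G$ is holomorphic and $\|G\|\le1$ on $\operatorname{Re}\lambda>0$. Also $\|\Phi_k\|\le1$ and $\mathbb E[\Phi_k\mid\theta]=G(\lambda_k)$.

We use the Harnack and Schwarz–Pick inequalities in the following form. Let $F$ be holomorphic with $\operatorname{Re}F\ge0$ on the right half-plane. For real $\lambda,\mu>0$ and $\operatorname{Re}\zeta>0$,

$$\operatorname{Re}F(\zeta)\ge\frac{\mu\operatorname{Re}\zeta}{|\zeta+\mu|^2}\operatorname{Re}F(\mu),\qquad\lambda|F'(\lambda)|\le\operatorname{Re}F(\lambda)\le\max\Big\{\frac\lambda\mu,\frac\mu\lambda\Big\}\operatorname{Re}F(\mu).\tag{10}$$

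Let $b(z)=\int_0^1e^{-zy}dy$ and $h(z)=e^{-z}b(z)^2$. On the positive axis, $h$ decreases strictly from 1 to 0. For $\operatorname{Re}z\ge-1$, each of $|b|,|h|,|h'|$ is $\lesssim1/(1+|z|)$.

Fix a frequency $\omega\ne0$, and set $\sigma=-\nu+\mathrm i\omega$ and $\mu=1+(R|\omega|)^\gamma$.

### B.2 Phase 1: A Scalar Positivity Estimate

For bounded $F$ with a limit $F(\infty)$ along the positive axis, define

$$\mathcal LF=F(\infty)+\mathbb E_\theta\sum_{k\ge0}h(\sigma r_k)\big(F(\lambda_k)-F(\lambda_{k+1})\big).$$

**Lemma B.1.** *If $C_1$ is large enough, and such an $F$ is holomorphic with $\operatorname{Re}F\ge0$ on the right half-plane, then $\operatorname{Re}\mathcal LF\gtrsim\delta\operatorname{Re}F(\mu)$.*

*Proof.* **Step 1: A scale-invariant comparison.** Extend $r_k$ to all $k\in\mathbb Z$, and let $\Delta_k=F(\lambda(r_k))-F(\lambda(r_{k+1}))$. For $\operatorname{Re}z\ge0$ and $z\ne0$, summation by parts gives

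$$\mathcal L_z^*F:=F(\infty)+\mathbb E_\theta\sum_{k\in\mathbb Z}h(zr_k)\Delta_k=\int_0^\infty\frac{h(zr)-h(2zr)}{r\ln2}F(\lambda(r))\,dr.$$

For real $z>0$, the substitution $y=zr$ yields

$$\mathcal L_z^*F=\int_0^\infty\frac{h(y)-h(2y)}{y\ln2}\,F\big(1+(Rz/y)^\gamma\big)\,dy.\tag{11}$$

By dominated convergence, both sides are holomorphic for $\operatorname{Re}z>0$ and continuous up to the imaginary axis away from 0. So (11) holds at $z=\mathrm i\omega$.

The weight in (11) is positive. For $y\in[1,2]$, the point $\zeta=1+(\mathrm i\omega R/y)^\gamma$ satisfies $|\zeta|\le\mu$. It also satisfies $\operatorname{Re}\zeta\ge\delta\mu/2$, because $\cos(\gamma\pi/2)\ge\delta$. By (10),

$$\operatorname{Re}\mathcal L^*_{\mathrm i\omega}F\gtrsim\delta\operatorname{Re}F(\mu).\tag{12}$$

**Step 2: The difference is small.** Since $F(\lambda_0)-F(\lambda_1)=\sum_{k\le0}\Delta_k$, the difference $\mathcal LF-\mathcal L^*_{\mathrm i\omega}F$ is the expectation of

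$$\sum_{k\ge0}\big(h(\sigma r_k)-h(\mathrm i\omega r_k)\big)\Delta_k+\sum_{k<0}\big(h(\sigma r_0)-h(\mathrm i\omega r_k)\big)\Delta_k.\tag{13}$$

Put $X_k=(R/r_k)^\gamma$. The interval from $\lambda(r_k)=1+X_k$ to $\lambda(r_{k+1})$ has length at most $X_k$. By (10),

$$|\Delta_k|\le X_k\Big(\frac1\mu+\frac\mu{(1+X_k)^2}\Big)\operatorname{Re}F(\mu)\le\min\big\{2X_k+(|\omega|r_k)^\gamma,\ 2\mu X_k\big\}\operatorname{Re}F(\mu).$$

In the first sum of (13), the coefficient is $\lesssim\nu r_k/(1+|\omega|r_k)$. So that sum is at most a constant times $\operatorname{Re}F(\mu)$ times

$$\nu\sum_{k\ge0}(R^\gamma r_k^\delta+r_k)\lesssim\frac{\nu R_1}\delta=\frac\delta{C_1}.$$

In the second sum, the coefficient is $\lesssim1/(1+|\omega|R_1)\lesssim1/\mu$. So that sum is at most a constant times $\operatorname{Re}F(\mu)$ times

$$\sum_{k<0}X_k\lesssim(\delta/C_1)^\gamma\lesssim\delta/\sqrt{C_1}.$$

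For large $C_1$, (12) absorbs both errors. ∎

### B.3 Phase 2: Each Cell Is Nonexpansive in Mean Square

**Lemma B.2.** *If $m\ge C_2/\delta$ for a large absolute constant $C_2$, then $\mathbb E\|\overline{\mathcal W}x\|_\nu^2\le\|x\|_\nu^2$ for every fixed stream $x$.*

*Proof.* At a fixed time $\tau$, the block used by $H_k$ ends at $\tau-r_k(1+U_k)$. The $U_k$ are uniform on $[0,1)$, and independent of each other, of $\theta$ and of the sets $S_k$.

By Fubini's theorem, the expected squared norm depends only on the law of the output at each single time. We may therefore hold each $U_k$ constant in time. The operator (2) then becomes time-invariant. With $h_k=b(\sigma r_k)e^{-\sigma r_k(1+U_k)}$ and $h_{-1}=0$, its Laplace multiplier is

$$\widehat W=I+\sum_{k\ge0}h_k(\Phi_k-\Phi_{k+1})=\sum_{k\ge0}\alpha_k\Phi_k,\qquad\alpha_k=h_k-h_{k-1}.$$

Note that $\sum_k\alpha_k=1$. By Plancherel's theorem, it suffices to treat one frequency and one vector $x\in\mathbb C^d$.

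**The mean dissipates energy.** Let $y=\mathbb E\widehat Wx$ and

$$F(\lambda)=\|x\|^2+\|y\|^2-2y^*G(\lambda)x.$$

Then $\operatorname{Re}F\ge0$ and $\mathcal LF=\|x\|^2-\|y\|^2$. Lemma B.1 gives

$$\|x\|^2-\|y\|^2\gtrsim\delta\operatorname{Re}F(\mu).\tag{14}$$

**The same quantity bounds the variance.** Since $\|\Phi_k\|\le1$,

$$\mathbb E\big[\|\Phi_kx-y\|^2\mid\theta\big]\le\operatorname{Re}F(\lambda_k).$$

Write $z_k=|\sigma|r_k$. Put $Z_0=1+z_0$ and $Z_k=\max\{z_k,1/z_k\}$ for $k\ge1$. The bounds $|h_k|\lesssim1/(1+z_k)$ and $|h_k-1|\lesssim z_k$ give $|\alpha_k|\lesssim1/Z_k$.

We have $\mu\le1+(R|\sigma|)^\gamma\le2\mu$ and $R\le r_0$. So both $\lambda_k/\mu$ and $\mu/\lambda_k$ are $\lesssim Z_k$, and (10) gives $\operatorname{Re}F(\lambda_k)\lesssim Z_k\operatorname{Re}F(\mu)$. The $z_k$ form a geometric sequence, so $\sum_kZ_k^{-1/2}\lesssim1$. Minkowski's inequality, applied given $\theta$, yields

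$$\mathbb E\|\widehat Wx-y\|^2\lesssim\operatorname{Re}F(\mu).$$

The average of $m$ independent copies therefore has second moment at most $\|y\|^2+O(\operatorname{Re}F(\mu)/m)$. By (14), this is at most $\|x\|^2$. ∎

### B.4 Phase 3: Global Error and Resources

**Step 1: Error.** Let $e_j=x_j-w_{j\ell}$, so that $e_0=0$. Each cell operator is exact on constant streams, hence

$$e_j(\tau)=(\Pi\overline{\mathcal W}_je_{j-1})(\tau-D)-\beta_j\mathbf 1_{\tau<0}.$$

Here $\|\beta_j\|\le2\varrho$, and $e_{j-1}$ is independent of $\overline{\mathcal W}_j$. In the weighted norm, $\Pi$ has norm at most $e^\nu$ and the delay has norm $e^{\nu D}$. Lemma B.2 gives

$$(\mathbb E\|e_j\|_\nu^2)^{1/2}\le e^{\nu(D+1)}(\mathbb E\|e_{j-1}\|_\nu^2)^{1/2}+\varrho\sqrt{2/\nu}.\tag{15}$$

The stream $e_j$ is constant on ticks. For integer $\tau$, it follows that

$$\mathbb E\|e_j(\tau)\|^2\le\frac{2p^2\varrho^2}\nu\,e^{-2\nu(\tau-(D+1)p)}.\tag{16}$$

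We have $1/\nu=\Theta(\ell\log^3T)$ and $p\le\ell$. By Markov's inequality and a union bound, after $O(\ell\log^3T\log(T/\varepsilon))$ ticks all cell inputs are $\varepsilon$-accurate with probability at least $1-1/(3T)$. The steps of (1) are nonexpansive, so the final pass preserves this accuracy.

**Step 2: Sample sizes.** Since $R^\delta\le4$, for $k\ge1$ we have

$$\mathbb E[|S_k|\mid\theta]\le2\ell(r_k/R)^\gamma\le r_k^\gamma/8.$$

Also $|S_0|=\ell\le r_0$. Take $D$ to be a large multiple of $\log T$. By Chernoff bounds, with probability at least $1-1/(3T)$, every copy on every machine satisfies

$$|S_k|,\,|S_{k+1}|\le r_k+D/2\quad\text{when }r_k\ge1,\qquad\sum_{k:\,r_k<1}|S_k|\le D/2.$$

**Step 3: Implementation.** A *sweep* applies some $\Phi_k$ to a vector, at the rate of one factor per tick. It stores one vector.

For a level with $r_k\ge1$, keep a running sum of the current block. When the block ends, start sweeps for $\Phi_k$ and $\Phi_{k+1}$ on its average. The result is first needed $r_k+D-O(1)$ ticks later, so it is ready in time. It is then used for $r_k+O(1)$ ticks. This level holds $O(1+D/r_k)$ vectors, and all such levels together hold $O(\log T)$.

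For a level with $r_k<1$, the average of $H_kx$ over a tick is a known linear combination of the last four inputs. Start its nonempty sweeps once per tick, and add the results into a buffer of $O(D)$ future outputs. All these levels together have $O(D)$ sweeps in progress.

Thus one copy needs $O(\log T)$ vectors and $O(\log T)$ queries per tick. With $m$ copies, a machine stores $O(\log^2T)$ vectors and a tick takes $O(\log^2T)$ rounds. Multiplying by the number of ticks proves Theorem 4.4. ∎

**Finite precision.** Since $\nu(D+1)p=O(1)$, summing (16) over ticks shows that all streams are bounded by $\operatorname{poly}(T)\varrho$ with probability at least $1-1/(3T)$. The same then holds for all stored vectors.

Round every stored coordinate to a grid of mesh $\eta\varrho$. Sweeps are nonexpansive, and every block and sweep has length at most $\operatorname{poly}(T)$. So rounding perturbs a machine's output by at most $\operatorname{poly}(d,T)\eta\varrho$ per tick. The weight $e^{\nu\tau}$ is at most $\operatorname{poly}(T/\varepsilon)$ during the run.

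The perturbation is independent of the randomness of later machines, so it only adds $\operatorname{poly}(dT/\varepsilon)\eta\varrho$ to the right side of (15). Taking $\eta$ to be a small enough inverse polynomial in $dT/\varepsilon$ proves Remark 4.5.
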